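# Decidability Frontiers for Automata-Specified Infinite Argumentation Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baroni, Cerutti, Dunne and Giacomin describe an infinite argumentation framework by a regular language of arguments and an attack expression. They left open whether extension existence and acceptance are decidable for such specifications and, if not, which fragments are decidable. We classify all fragments defined by a *scheme*. This is a finite graph recording how far attacks may move the two ends of a word. It leaves unrestricted the alphabet, the regular conditions, and attacks that move neither end or that link one regular set to another.

Stable, semi-stable, stage, preferred and ideal reasoning are decidable exactly when no closed walk of the scheme, following edges in either direction, extends one end and shortens the other. Every monadic second-order property is then decidable, and extensions can be constructed as automata that read folded words. Grounded acceptance is decidable exactly under a second, strictly weaker condition. For locally finite frameworks there are four strictly nested frontiers, and we determine each of them. All conditions can be tested in time polynomial in the scheme. In particular, existence of a stable extension is not semi-decidable for finitary specifications.

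## 1. Introduction

Dung's argumentation frameworks (AFs) [11] need not be finite, but an algorithm can receive an infinite framework only through a finite description. Baroni, Cerutti, Dunne and Giacomin [6] supplied one, the *AF specification*. They showed how to check whether a given regular set of arguments is conflict-free, admissible, complete or stable.

Finding extensions and deciding acceptance remained open. Their procedure for the grounded extension need not terminate. For finitary frameworks they could semi-decide the absence of a stable extension and the failure of credulous acceptance. They asked whether the presence of a stable extension is also semi-decidable and, if it is not, which fragments of the formalism are decidable [6, Section 9].

The answer to the first question is negative. Our main contribution is an exact answer to the second, for a family of fragments that together cover the whole formalism.

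An attack expression either links two regular sets completely, or obtains an attacker by editing the two ends of a word. We call the pair $(x,y)$ of length changes at the left and right ends the *drift* of the edit. A *scheme* $G$ lists the drifts allowed between finitely many sorts of arguments. Its fragment consists of all specifications, over all alphabets, that respect it. Zero drift within a sort is always allowed, as are finitely many arbitrary attacks.

Each entry of Table 1 is a necessary and sufficient condition for decidability. A closed walk is *twisted* if its total drift has $xy<0$, and $G$ is *aligned* if it has no such walk, even when edges may be followed backwards. *Straightness* is a weaker condition on directed paths. The subgraph $G^\infty$ is the part of $G$ reachable from a cycle that lengthens words.

| Semantics | All specifications over $G$ | Locally finite ones ($G$ has finitely many drifts) |
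|---|---|---|
| stable | $G$ aligned | $G$ aligned |
| semi-stable, stage | $G$ aligned | every twisted closed walk has $x+y=0$ |
| preferred, ideal | $G$ aligned | $G^\infty$ aligned |
| grounded | $G$ straight | $G^\infty$ straight |

*Table 1: The decidability frontiers.*

Section 2 explains the approach and Section 3 fixes notation. Section 4 introduces schemes, Section 5 states the main theorems, and Section 6 applies them. Sections 7 and 8 discuss related and further work. Appendix A lists the facts we use about automata, and Appendix B contains the proofs.

## 2. Context and motivations

The examples of [6] represent time, or rounds of a dialogue, by the length of a word in one letter. With several letters, an argument can also record a history or a list of pending obligations. What can be decided then depends on how attacks access this record. Editing one end treats it as a stack. Deleting at one end while adding at the other treats it as a queue, which can simulate a Turing machine.

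This suggests that the decidable fragments are the one-sided ones, but that is wrong for two reasons. First, two ends that move in a fixed positive ratio behave as a single stack once the word is folded. There are therefore infinitely many decidable directions.

Second, the semantics transmit information differently. Stability imposes constraints on the entire framework. Maximality of range imposes them within a connected component. Preferred acceptance depends only on the direct and indirect attackers of an argument, but it detects conflicts between different lines of defence. Grounded acceptance evaluates each line of defence separately. The last column of Table 1 measures the effect of these four behaviours.

## 3. Background notions

### 3.1. Argumentation frameworks

An AF is a directed graph $\langle\mathcal X,\mathcal A\rangle$ of arguments and attacks. It is *finitary* if each argument has finitely many attackers. It is *locally finite* if each also attacks finitely many arguments.

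For $S\subseteq\mathcal X$, let $S^+$ be the set attacked by $S$, and let $\mathcal F(S)$ be the set of arguments whose attackers all lie in $S^+$. The *range* of $S$ is $S\cup S^+$. The set $S$ is *conflict-free* if $S\cap S^+=\emptyset$. A conflict-free set is *admissible* if $S\subseteq\mathcal F(S)$, and *stable* if its range is $\mathcal X$.

*Preferred* extensions are maximal admissible sets. *Semi-stable* and *stage* extensions have maximal range among admissible and conflict-free sets, respectively. The *ideal* extension is the largest admissible set contained in all preferred extensions. The *grounded* extension is the least fixed point of $\mathcal F$.

The problems $\mathrm{CA}_\sigma$ and $\mathrm{SA}_\sigma$ ask whether a given argument lies in some, respectively every, $\sigma$-extension. We consider four groups of problems:

- **STAB:** existence of a stable extension, $\mathrm{CA}_{stab}$ and $\mathrm{SA}_{stab}$.
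- **RANGE:** CA and SA under semi-stable and stage semantics.
- **PREF:** $\mathrm{CA}_{adm}$ (equivalently $\mathrm{CA}_{pr}$), $\mathrm{SA}_{pr}$, and membership in the ideal extension.
- **GROUND:** membership in the grounded extension.

All are expressible in monadic second-order logic (MSO), which quantifies over arguments and sets of arguments [12].

### 3.2. AF specifications

An *attack expression* over an alphabet $\Sigma$ is generated by

$$a::=\sigma\mid I\mid a\cup a\mid K\cdot a\mid a\cdot K\mid a/K\mid K/a\mid a\cap K\mid hd(a)\mid tl(a),$$

where $\sigma\in\Sigma$ and $K$ is regular. The operator $/$ is right quotient, $hd$ takes first letters, and $tl$ deletes first letters. Write $a(v)$ for the language obtained by substituting $\{v\}$ for $I$.

An *AF specification* [6] consists of a regular set $\mathcal X$ and an expression $a$. For $u,v\in\mathcal X$, the argument $u$ attacks $v$ when $u\in a(v)$.

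## 4. Schemes and their Properties

### 4.1. Rule systems

**Definition 1.** A *rule system* has an alphabet $\Sigma$, finitely many *kinds*, and a regular set $X_k\subseteq\Sigma^*$ for each kind $k$. Its arguments are the pairs $(k,w)$ with $w\in X_k$. Its attacks are given by finitely many items of two forms.

- A *rule* $(k,P,W,Q;k',P',Q')$ has five non-empty regular languages, with $P$ finite. It says that $(k,pwq)$ is attacked by $(k',p'wq')$ for all $p\in P$, $w\in W$, $q\in Q$, $p'\in P'$ and $q'\in Q'$.
- A *global rule* $(k,V;k',U)$ has $V$ and $U$ regular. It says that every $(k,v)$ with $v\in V$ is attacked by every $(k',u)$ with $u\in U$.

All pairs mentioned must be arguments. The *drifts* of a rule are the vectors $(|p'|-|p|,\ |q'|-|q|)$. A rule is *simple* if $P,Q,P',Q'$ are singletons. The unqualified word "rule" never includes global rules.

**Proposition 1.** *Given an AF specification and a finite regular partition $(X_k)$ of its arguments, one can compute a rule system with these kinds that describes the same framework. Conversely, writing $(k,w)$ as the word $kw$ effectively turns every rule system into an AF specification.*

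### 4.2. Schemes

**Definition 2.** A *scheme* $G$ is a finite directed multigraph whose vertices are called *sorts*. Each edge carries a set of drifts

$$\{(x+ie,\ y+jf): i,j\in\mathbb N\},\qquad x,y,f\in\mathbb Z,\quad e\in\mathbb N.$$

The non-zero vectors among $(e,0)$ and $(0,f)$ are the *periods* of the edge. Every sort has a loop with drift $(0,0)$.

A rule system is *over $G$* if its kinds are assigned sorts so that every drift of every rule from $k$ to $k'$ is carried by an edge from the sort of $k$ to the sort of $k'$. Edges thus point towards attackers.

The class $\mathrm{AFS}(G)$ consists of all systems over $G$, with arbitrary global rules. If $G$ has no periods, $\mathrm{LOC}(G)$ consists of those whose global rules have $U$ and $V$ finite. The alphabet, the kinds and their sorts are part of the input.

The lengths of the words in a regular language form a finite union of arithmetic progressions. Hence every rule system is over a computable scheme that has one sort per kind and, apart from zero loops, exactly the drifts of the system. A system is locally finite precisely when all its languages $P,Q,P',Q'$ and all its global rules are finite. The classes $\mathrm{LOC}(G)$ therefore cover exactly the locally finite specifications.

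### 4.3. Aligned and straight schemes

**Definition 3.** A *walk* follows edges in either direction, choosing a drift at each step. Its drift is the sum of these choices, negated on backward steps. A *path* is a walk without backward steps. A *circuit* is a closed walk and a *cycle* is a closed path. Repetitions are allowed throughout.

A vector $(x,y)$, or a circuit with that drift, is

- *twisted* if $xy<0$;
- *growing* if $x+y>0$;
- *consuming* if $xy\ne0$ and $\min(x,y)<0$.

A *fold line* is a line through the origin containing no twisted vector.

**Definition 4.** A scheme is *aligned* if it has no twisted circuit.

The *core* $C(t)$ of a sort $t$ is the subgraph induced by the sorts that are reachable from $t$ and from which a consuming cycle is reachable. The sort $t$ is *straight* if the drifts of all cycles of $C(t)$ and the periods of all its edges lie on one fold line. A scheme is *straight* if all its sorts are.

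Finally, $G^\infty$ is the subgraph induced by the sorts reachable from a growing cycle. Reachability always refers to paths, possibly empty.

**Proposition 2.** *Let $G$ be a scheme.*

a. *The drifts of the circuits of a connected component form a group $H\le\mathbb Z^2$. The component is aligned iff $H\subseteq\mathbb Z(\alpha,\beta)$ for some coprime $\alpha,\beta\ge0$. All its twisted circuits have $x+y=0$ iff it is aligned or $H\subseteq\mathbb Z(1,-1)$.*

b. *Within a strongly connected component, cycles and circuits generate the same group. If no cycle is consuming, then all cycles have drift in $\mathbb N^2$, or all have drift on one coordinate axis.*

c. *Aligned schemes are straight, and each condition in the last column of Table 1 implies the one below it.*

d. *All conditions of Table 1 can be tested in time polynomial in $G$.*

## 5. Computing with Schemes

Alignment gives decision and construction procedures for all MSO-definable semantics at once. The framework need not be finitary.

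**Theorem 1.** *Let a rule system over an aligned scheme be given, together with an MSO formula $\theta(S)$ that may mention attacks and regular sets of arguments. One can decide whether some set $S$ satisfies $\theta$. If so, one can construct a finite automaton accepting one such set under a computable encoding of arguments, which pads and folds their words. If all circuits have drift on the coordinate axes, the automaton can be made to read the arguments themselves.*

The next two theorems are the classification. In both, "exactly when" means that every problem of the group is decidable if the condition holds, and every problem of the group is undecidable if it fails.

**Theorem 2.** *Let $G$ be any scheme. On $\mathrm{AFS}(G)$:*

a. *STAB, RANGE and PREF are decidable exactly when $G$ is aligned;*

b. *GROUND is decidable exactly when $G$ is straight.*

**Theorem 3.** *Let $G$ be a scheme without periods. On $\mathrm{LOC}(G)$:*

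a. *STAB is decidable exactly when $G$ is aligned;*

b. *RANGE is decidable exactly when every twisted circuit has $x+y=0$;*

c. *PREF is decidable exactly when $G^\infty$ is aligned;*

d. *GROUND is decidable exactly when $G^\infty$ is straight.*

*When they are undecidable on $\mathrm{LOC}(G)$, stable existence and $\mathrm{CA}_{adm}$ are $\Pi^0_1$-complete, and GROUND is $\Sigma^0_1$-complete.*

## 6. The Classification at Work

### 6.1. Separating the semantics

Consider schemes with one sort and a loop for each listed drift. Theorem 3 gives Table 2, where D means decidable and U means undecidable. The four frontiers are therefore distinct.

| Non-zero drifts | STAB | RANGE | PREF | GROUND |
|---|---|---|---|---|
| $(1,1),(-1,-1)$ | D | D | D | D |
| $(-1,1)$ | U | D | D | D |
| $(-1,0),(0,-1)$ | U | U | D | D |
| $(1,0),(0,1)$ | U | U | U | D |
| $(-1,2)$ | U | U | U | U |

*Table 2: Locally finite specifications with one sort.*

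The second row answers the first question of [6]. Stable existence is $\Pi^0_1$-complete, hence not semi-decidable, for finitary specifications. The scheme of the fourth row is straight but not aligned, so the two frontiers of Theorem 2 also differ.

### 6.2. One-sided and unary specifications

**Proposition 3.** *Suppose that an AF specification satisfies one of these conditions:*

a. *its expression uses neither $tl$ nor $K\cdot a$;*

b. *its expression uses neither $a/K$ nor $a\cdot K$;*

c. *all but finitely many arguments are powers of one letter.*

*Then all problems of Section 3.1 are decidable. Under each semantics defined there, one can construct a finite automaton for an extension whenever an extension exists.*

Case (c) covers the running examples and the four case studies of [6]. These include their two non-finitary frameworks and the chain on which their grounded procedure does not terminate.

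### 6.3. A two-sided example

Take kinds $A$ and $B$ over $\{0,1\}$. For letters $\sigma,\tau$, let $(A,\sigma w\tau)$ be attacked by $(B,\sigma w\tau)$, and let $(B,\sigma w\sigma)$ be attacked by $(A,w)$. Then $(A,w)$ is in the grounded extension iff $w$ is a palindrome, so this extension is not regular. The only non-zero drift is $(-1,-1)$, and Theorem 1 represents the extension by an automaton reading words from the middle outwards.

## 7. Related Work

Andrews and San Mauro [3, 4] and Xu and Luo [19] study infinite AFs presented by Turing machines. In the computably finitary case, stable existence and credulous acceptance are $\Pi^0_1$-complete [3], and grounded acceptance is $\Sigma^0_1$-complete [3, 19]. Theorem 3 obtains these lower bounds for much weaker presentations and identifies the schemes for which they disappear. Cuvelier and Morvan [9] prove a dichotomy for homomorphism problems on automatic structures. They vary the question and allow all automatic inputs, whereas we vary the class of inputs.

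Theorem 1 rests on Rabin's theorems [17, 18], applied as for pushdown and prefix-recognisable graphs [15, 8]. Its one-sided case is essentially Caucal's theorem. Folding words in a fixed ratio is due to Amar and Putzolu [2]. The power of rewriting both ends goes back to Post [16], and variants are studied by Altenbernd [1] and by Karhumäki, Kunc and Okhotin [14]. We know of no earlier classification by drift.

The lower bounds adapt three further ideas. The clause gadget follows Dimopoulos and Torres [10]. Encoding a computation as two shifted tracks appears in Endrullis, Shallit and Smith [13]. Verifying a computation by two folded comparisons is in the tradition of Baker and Book [5]. The upper bound for PREF uses the directionality principle of Baroni and Giacomin [7].

## 8. Further Work and Conclusions

We have determined which schemes admit algorithms for acceptance under Dung's semantics and under semi-stable, stage and ideal semantics. Any decidable class extending beyond these frontiers must impose a restriction that schemes do not record. The unary alphabet of Proposition 3(c) is such a restriction. In particular, the negative results concern whole fragments, and individual specifications within them may be easy.

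We have not determined the complexity of the decidable cases or the size of the automata produced. Nor have we classified the existence of a non-empty admissible set outside aligned schemes.

## Appendix A. Formal Languages and Automata

**Fact 1 (splitting).** For regular $K$, one can compute finitely many pairs of regular languages $(K_i,K_i')$ such that $uv\in K$ iff $(u,v)\in K_i\times K_i'$ for some $i$. There is one pair for each state of an automaton for $K$. The same holds for three factors.

It follows that images and preimages of regular sets under a rule are effectively regular. For example, the preimage of $K$ is the union of the sets $P(W\cap K_2)Q$ over those triples $(K_1,K_2,K_3)$ of a splitting for which $K_1$ meets $P'$ and $K_3$ meets $Q'$.

**Fact 2 (Rabin [17, 18]).** Let $\theta(S)$ be an MSO formula over the tree $\Gamma^*$, with a successor $z\mapsto z\gamma$ for each letter of the finite alphabet $\Gamma$. It is decidable whether some $S$ satisfies $\theta$. If so, a regular such $S$ can be computed.

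A *rotating automaton* has finitely many states, including $s_0$ and $s_f$, an alphabet $\Delta$, and a regular set $\mathit{Init}\subseteq\Delta^+$. A transition $(s,\sigma,\sigma',s')$ takes $(s,\sigma w)$ to $(s',w\sigma')$. The automaton *halts* if state $s_f$ is reachable from $(s_0,w)$ for some $w\in\mathit{Init}$.

**Fact 3.** Halting of rotating automata is $\Sigma^0_1$-hard.

This is the standard queue simulation of a Turing machine. The initial words are empty tapes of arbitrary length with an end marker. One revolution performs one step, and the simulation blocks if the head leaves the tape.

## Appendix B. Proofs

### B.1. Proofs of Section 4

**Proof of Proposition 1.** Ignore kinds at first. We show by induction that $\{(v,u):u\in a(v)\}$ is a finite union of rules and global rules, discarding empty ones. A letter gives a global rule, and $I$ gives a simple rule. Each unary operator distributes over unions and takes global rules to global rules. It remains to apply it to a rule $(P,W,Q;P',Q')$. Write $\mathrm{pre}(K)$ for the preimage of $K$ under this rule.

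- Concatenation replaces $P'$ by $KP'$, or $Q'$ by $Q'K$.
- For $\cap K$, split $K$ into three factors and intersect them with $P'$, $W$ and $Q'$.
- For $hd$, use the global rules $(\mathrm{pre}(\sigma\Sigma^*);\{\sigma\})$. For $K/$, use $(\mathrm{pre}(K_i');K_i)$.
- For $tl$, replace $P'$ by $tl(P')$. If $\varepsilon\in P'$, add $(P\sigma,\{w:\sigma w\in W\},Q;\{\varepsilon\},Q')$ for each letter $\sigma$. If also $\varepsilon\in W$, add the global rule $(PQ;tl(Q'))$.
- For $/K$, distinguish where the deleted suffix starts. If it starts in $q'$, replace $Q'$ by $Q'/K$. If it starts in $w$, split $W$ and use $(P,W_i,(W_i'\cap(K/Q'))Q;P',\{\varepsilon\})$. If it starts in $p'$, split $P'$ into pairs $(U_i,U_i')$ and use the global rules $(V_i;U_i)$, where $V_i$ is the preimage of $K$ under $(P,W,Q;U_i',Q')$.

Splitting on both sides then restricts the result to each $X_k\times X_{k'}$.

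For the converse, absorb the kinds into the words. A rule is the finite union, over $p\in P$, of

$$P'\cdot\big((tl^{|p|}(I\cap p\Sigma^*)/Q)\cap W\big)\cdot Q'.$$

A global rule is $U\cdot(((I\cap V)/\Sigma^*)\cap\{\varepsilon\})$. ∎

**Proof of Proposition 2.** (a) Circuits can be reversed and concatenated, and moved to another base sort without changing their drift. So $H$ is a group. A subgroup of rank two contains a positive multiple of $(-1,2)$, which is twisted and has $x+y\neq0$. Every other subgroup is cyclic, and both claims follow by inspecting a generator.

(b) Every edge lies on a cycle. Modulo the drift of that cycle, a backward step along the edge equals a forward path around the rest of the cycle. This proves the first claim.

Suppose that no cycle is consuming and some cycle has a negative coordinate, say drift $(x,0)$ with $x<0$. Suppose another has drift $(x',y')$ with $y'\ne0$. Take a cycle through all sorts of the component. Insert copies of the second cycle to make its second coordinate non-zero, then copies of the first to make its first coordinate negative. The result is consuming, a contradiction.

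(c) Periods and drifts of cycles belong to $H$, so aligned schemes are straight. A connected component meeting $G^\infty$ has a growing cycle, so its group is not contained in $\mathbb Z(1,-1)$. The implications now follow from (a).

(d) Let $\varphi(s)$ be the drift of the walk from a base sort to $s$ in a spanning tree. Then $H$ is generated by the periods and the vectors $\varphi(s)+d-\varphi(t)$, where $d$ is the base drift ($i=j=0$) of an edge $s\to t$.

A linear form is positive on some cycle of a strongly connected component iff it is positive on a period there, or on a cycle using only base drifts. The Bellman–Ford algorithm tests this, and so locates growing cycles. By (b), a component has a consuming cycle iff some cycle has a negative coordinate and its group lies on neither axis. Thus $G^\infty$, all cores, and the groups generated by their cycles and periods are computable in polynomial time. ∎

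### B.2. Proofs of Section 5: decidability

**Proof of Theorem 1.** We encode arguments injectively as words over an alphabet $\Gamma$ so that regular sets have effectively regular images, and the attack relation becomes a finite union of relations

$$\{(zu,zu'):z\in Z,\ u\in Y,\ u'\in Y'\},\qquad Z,Y,Y'\text{ regular}.\tag{1}$$

Regular sets and relations (1) are MSO-definable in $\Gamma^*$, so Fact 2 then gives the theorem. Global rules have form (1) with $Z=\{\varepsilon\}$. The last letter of a code will record its kind, so we may treat each connected component of the scheme separately.

Take $(\alpha,\beta)$ from Proposition 2(a), choosing $(0,1)$ if $H=0$. Let $\varphi(s)$ be the drift of a fixed walk from a base sort to $s$. For a large constant $c$, replace each word $w$ of sort $s$ by

$$\#^{c-\varphi_1(s)}\,w\,\#^{c-\varphi_2(s)}.$$

A drift $d$ from $s$ to $t$ becomes $\varphi(s)+d-\varphi(t)\in H$. We may therefore assume that all drifts lie in $\mathbb Z(\alpha,\beta)$.

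*Case $\alpha,\beta>0$.* The drifts of a rule form a Cartesian product contained in this line, so there is only one. Hence $P,Q,P',Q'$ are finite, and we may assume that all rules are simple.

Every word factors uniquely as $w=l_n\cdots l_1\,o\,r_1\cdots r_n$ with $|l_i|=\alpha$, $|r_i|=\beta$ and $|o|<\alpha+\beta$. Put

$$\mathrm{fold}(w)=o\,(l_1,r_1)\cdots(l_n,r_n),$$

regarding $o$ and the pairs as letters. Encode $(k,w)$ as $\mathrm{fold}(w)k$. An automaton reading this code can evaluate $w$ in any finite monoid, so regular sets have regular images.

Consider a simple rule with drift $j(\alpha,\beta)$. Choose $m$ with $m\alpha\ge|p|$ and $m\beta\ge|q|$. All but finitely many $w\in W$ factor as $w_1zw_2$ with $|pw_1|=m\alpha$ and $|w_2q|=m\beta$. Then $|p'w_1|=(m+j)\alpha$ and $|w_2q'|=(m+j)\beta$. For fixed $w_1,w_2$, the word $z$ ranges over a regular set, and both codes consist of $\mathrm{fold}(z)$ followed by a fixed word. This has form (1), as does each exceptional attack.

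*Case $\alpha=0$.* In each rule, all words of $P\cup P'$ have the same length. We may assume that $P$ and $P'$ are singletons, of length at most some common bound $m$. Encode $(k,lw)$ as $w\,(l,k)$, where $l$ is the prefix of length $m$, or the whole word if it is shorter.

In a rule, fix the first $m-|p|$ letters $w_1$ of the middle word $w_1z$. The two codes are $zq\,(pw_1,k)$ and $zq'\,(p'w_1,k')$, which gives form (1). Each of the finitely many shorter middle words gives a global rule.

The case $\beta=0$ is the mirror image. In these two cases the encoding preserves regularity in both directions, which proves the last assertion. ∎

This proves decidability in Theorems 2(a) and 3(a). Theorem 1 still applies after adding finitely many arguments and attacks, since these can be described by a new isolated sort and global rules.

**Decidability in Theorem 3(b).** By Proposition 2(a), each non-aligned component of $G$ has $H\subseteq\mathbb Z(1,-1)$. Its rules therefore preserve the *level* $|w|-\varphi_1(s)-\varphi_2(s)$ of an argument with word $w$ and sort $s$. Each level is a computable finite set.

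Keep the aligned components, and the finitely many levels that contain the query or an argument mentioned in a global rule. The rest is a disjoint union of finite AFs, with no attacks to or from the kept part.

The semi-stable or stage extensions of a disjoint union are the unions of such extensions of its parts, and finite AFs always have them. Deleting the rest therefore preserves acceptance of the query. Apply Theorem 1. ∎

**Decidability in Theorem 3(c).** Let $U$ be a set of arguments containing all attackers of its members. Admissible sets of the restriction to $U$ are admissible in the whole AF, and the trace on $U$ of an admissible set is admissible.

If $S$ and $T\subseteq U$ are admissible and $S\cap U\subseteq T$, then $S\cup T$ is admissible. Indeed, an attack from $S$ on $T$ would come from within $T$, and an attack from $T$ on $S$ would force one from $S$ on $T$. With Zorn's lemma, this shows that the preferred extensions of the restriction are exactly the traces of preferred extensions. So restriction to $U$ preserves all PREF queries about members of $U$.

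Let $U$ be the closure under attackers of the query, the arguments mentioned in global rules, and all arguments with sorts in $G^\infty$. No edge leaves $G^\infty$. A path outside $G^\infty$ contains no growing cycle, so it increases word length by at most a constant. Hence only finitely many members of $U$ have sorts outside $G^\infty$, and exhaustive search finds them. Apply Theorem 1. ∎

For grounded semantics we use machines. A *machine* is a rule system with all $X_k=\Sigma^*$, read as a transition graph. Its arguments are called *configurations*, and the *successors* of a configuration are its attackers.

In an *alternating* machine, each kind is marked $\vee$ or $\wedge$. The *true* configurations form the least set containing every $\vee$-configuration with a true successor and every $\wedge$-configuration whose successors are all true.

A system over $G$ gives an alternating machine over $G$ as follows. For each argument $v$, take a $\wedge$-configuration $\mathrm{in}(v)$ and a $\vee$-configuration $\mathrm{out}(v)$. Their successors are, respectively, $\mathrm{out}(u)$ and $\mathrm{in}(u)$ for the attackers $u$ of $v$. Then $\mathrm{in}(v)$ is true iff $v$ lies in the least fixed point of $\mathcal F$.

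A kind without successors is a Boolean constant. Using zero-drift rules, we can give a constant successor to each member of a regular set of configurations. By Fact 1, transitions into kinds whose true sets are known and regular can thus be replaced by constants.

**Lemma 1.** *Let an alternating machine over $G$ have no global rules. Given a kind $k$ of straight sort $t$ and a regular set $U$, one can decide whether some, and whether all, configurations $(k,w)$ with $w\in U$ are true.*

*Proof.* Let $B$ be the set of sorts from which no consuming cycle is reachable. No edge leaves $B$. We first show that the true sets at sorts of $B$ are effectively regular. Treat its strongly connected components in reverse topological order, replacing transitions that leave the current component by constants. Proposition 2(b) gives two cases.

If all cycles have drift on one axis, so do all circuits. The true set is MSO-definable, and Theorem 1 computes it as a regular set.

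Otherwise all cycles have drift in $\mathbb N^2$. Every path in the component can be closed by one of finitely many fixed paths, so both coordinates of its drift are bounded below. In particular, all sets $P$ and $Q$ are finite. Let $\psi_i(s)$ be the least $i$th coordinate of the drift of such a path ending at $s$. Put $N_i(s)=N+\psi_i(s)$, with $N$ so large that these numbers exceed all lengths $|p|$ and $|q|$. A drift $(x,y)$ from $s$ to $s'$ satisfies

$$N_1(s)+x\ge N_1(s'),\qquad N_2(s)+y\ge N_2(s').\tag{2}$$

Let $\eta$ be a morphism to a finite monoid recognising all middle languages $W$. Call two configurations of the same kind, of sort $s$, equivalent if they are equal or their words are $lzr$ and $lz'r$ with $|l|=N_1(s)$, $|r|=N_2(s)$ and $\eta(z)=\eta(z')$.

A rule applied to $lzr$ produces a word $l'zr'$, and the same rule takes $lz'r$ to $l'z'r'$. By (2), the results are equivalent. We have a bisimulation with finitely many regular classes. Truth is invariant under bisimulation, and the finite quotient is computable by Fact 1. This completes the treatment of $B$.

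If $t\in B$ we are done. Otherwise $C(t)$ contains a consuming cycle, so its fold line is spanned by some $(\alpha,\beta)$ with $\alpha,\beta>0$. Periods lie on the axes, so $C(t)$ has none, and its rules may be taken simple. Transitions leaving $C(t)$ enter $B$, and we replace them by constants.

The form $\beta x-\alpha y$ vanishes on cycles of $C(t)$. It therefore takes finitely many values on paths from $t$ within $C(t)$. Record the accumulated value in the kind and in the sort, starting from $0$. This preserves truth. In the resulting finite scheme, $\beta x-\alpha y$ vanishes on every circuit. That scheme is aligned, so Theorem 1 decides both questions. ∎

**Decidability in Theorems 2(b) and 3(d).** Pass to the alternating machine. Say that a set $T$ of configurations *satisfies* a global rule $(k,V;k',U)$ if it meets $\{k'\}\times U$ when $k$ is a $\vee$-kind, or contains $\{k'\}\times U$ when $k$ is a $\wedge$-kind.

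For a set $Z$ of global rules, replace each global rule by a constant successor for $\{k\}\times V$, true if the rule is in $Z$ and false otherwise. Let $T_Z$ be the true set of this machine. Put $Z_0=\emptyset$, and let $Z_{n+1}$ consist of the global rules satisfied by $T_{Z_n}$.

By monotonicity, this sequence increases to a fixed point $Z$ in finitely many steps. By induction, each $T_{Z_n}$ is contained in the true set of the original machine. Moreover $T_Z$ is closed under the original truth conditions. Hence $T_Z$ is that true set.

If $G$ is straight, Lemma 1 computes each $Z_{n+1}$ and decides membership in $T_Z$.

In Theorem 3(d), global rules are finite, so it suffices to decide membership of single configurations in $T_{Z_n}$. For sorts in $G^\infty$, use Lemma 1. From any other configuration, only finitely many configurations are reached up to the first entry into $G^\infty$, as in the proof for Theorem 3(c). Evaluate the entry points by Lemma 1, then compute a finite least fixed point. ∎

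### B.3. Proofs of Section 5: undecidability

Throughout, $\mathcal R$ is a rotating automaton, and all constructions are effective in $\mathcal R$.

A simple rule is a partial injection, and its converse is a simple rule with the opposite drift. Call a machine *two-way over $G$* if its global rules are finite, its rules are simple, and each rule or its converse is over $G$. Lemmas 2 and 3 are stated for paths and machines over $G$. The same proofs apply to walks and two-way machines, with circuits in place of cycles.

**Lemma 2 (routing).** *Suppose a simple rule from $k$ to $k'$ has the drift of a path between their sorts. It can be replaced by finitely many simple rules over $G$ and finitely many single transitions, with the effect of subdividing its transitions.*

*Proof.* Let the path have $n\ge1$ steps and partial drifts $(x_i,y_i)$. Choose $c\ge\max_i\max(|x_i|,|y_i|)$. Keep the transitions whose middle word is shorter than $2c$ as finite global rules.

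For each pair $w_1,w_2$ of words of length $c$, introduce new kinds $k_1,\ldots,k_{n-1}$. Route $(k,pw_1zw_2q)$ to $(k',p'w_1zw_2q')$ through

$$\big(k_i,\ 0^{|p|+c+x_i}\,z\,0^{|q|+c+y_i}\big),\qquad 1\le i<n,$$

where $0$ is any letter and $k_i$ has the $i$th sort on the path. Each step is a simple rule with middle language $\{z:w_1zw_2\in W\}$ and the required drift. Other configurations of the new kinds are isolated. In an alternating machine, mark the new kinds $\vee$. ∎

**Lemma 3 (generation).** *Let $t$ be reachable from a growing cycle. There is a machine over $G$, with simple rules and finite global rules, that has a configuration $c_0$ and a kind $k$ of sort $t$ such that every $(k,w)$ is reachable from $c_0$.*

*Proof.* A *free move* of drift $(x,y)$ adds $x$ arbitrary letters on the left, or removes $-x$ arbitrary letters if $x<0$, and acts likewise on the right. Every word of length $n\ge|x|+|y|$ results from such a move applied to a word of length $n-x-y$.

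Place a kind $j$ at the base of the growing cycle. Allow free moves from $j$ to $j$ with the drift of the cycle, and from $j$ to $k$ with the drift of a path to $t$. Connect $c_0$ directly to all sufficiently short words of both kinds. Induction on length reaches every $(j,w)$, and hence every $(k,w)$. Apply Lemma 2. ∎

**Lemma 4 (queue).** *For every twisted vector $d$, there is a machine whose rules are simple and have drift $d$, with regular sets $J$ and $F$ of configurations, such that $F$ is reachable from $J$ iff $\mathcal R$ halts.*

*Proof.* By mirror symmetry, take $d=(-a,b)$ with $a,b>0$. The kinds are the states of $\mathcal R$. Add a blank letter $\square$. For each transition $(s,\sigma,\sigma',s')$ and each state $s$, respectively, use

$$(s,\sigma\square^{a-1}w)\to(s',w\sigma'\square^{b-1}),\qquad (s,\square^aw)\to(s,w\square^b).$$

Let $J$ consist of the $(s_0,w)$ for which erasing blanks leaves a word of $\mathit{Init}$. Let $F$ consist of all configurations of kind $s_f$. Erasing blanks turns a path from $J$ to $F$ into a halting run.

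Conversely, given a halting run of $n$ steps, replace each initial letter $\sigma$ by the block $\sigma\square^{a^n-1}$. A leading block whose length $\ell$ is divisible by $a$ can be consumed completely. This simulates one transition and appends a block of length $\ell b/a$. No block is processed more than $n$ times, so the required divisibility always holds. ∎

**Lemma 5 (clauses).** *Regard the configurations of a two-way machine over $G$ as propositional variables. Take the clause $\neg c\vee c'$ for each transition $c\to c'$, and positive and negative unit clauses on given regular sets. The following AF is described by a system over $G$ with simple rules and finite global rules:*

- *for each $c$, the literals $c$ and $\neg c$ are arguments attacking each other;*
- *each clause is an argument, attacked by itself and by its literals.*

*Its stable extensions are exactly the satisfying assignments.*

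*Proof.* Give literals and unit clauses the word and sort of their variable. Use a separate kind for the clauses of each rule. If the rule is over $G$, give the clause of $c\to c'$ the word and sort of $c$. It is then attacked by $\neg c$ with zero drift, and by $c'$ through a copy of the rule. Otherwise, give it the word and sort of $c'$ and use the converse rule. Single transitions need only finite global rules.

A stable extension contains no clause and exactly one literal of each variable. Such a set is stable iff it attacks every clause. ∎

Given a twisted circuit, place the machine of Lemma 4 at its base and route it along the circuit. Apply Lemma 5 with unit clauses $c$ for $c\in J$ and $\neg c$ for $c\in F$. Call the resulting framework $\mathcal C$. All its sorts lie on the circuit. Its clauses are satisfiable iff $F$ is unreachable from $J$, that is, iff $\mathcal R$ does not halt.

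**Undecidability in Theorem 3(a).** The framework $\mathcal C$ has a stable extension iff $\mathcal R$ does not halt. Add two new arguments, with $u$ attacking $v$. Then $u$ is credulously accepted iff a stable extension exists, and $v$ is sceptically accepted iff none exists. ∎

**Undecidability in Theorem 2(a).** The preceding proof covers STAB, also when $G$ has periods. Now add to $\mathcal C$ two mutually attacking arguments $\mathit{yes}$ and $\mathit{no}$. Using global rules, let every clause attack $\mathit{yes}$, and let $\mathit{no}$ attack every clause.

An admissible set containing $\mathit{yes}$ contains a consistent set of literals meeting every clause. Conversely, a satisfying assignment together with $\mathit{yes}$ is stable. Any assignment together with $\mathit{no}$ is also stable. Stable extensions thus exist, so they coincide with the semi-stable and stage extensions. Each contains exactly one of $\mathit{yes}$ and $\mathit{no}$. This settles RANGE and $\mathrm{CA}_{adm}$.

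If $\mathit{yes}$ lies in an admissible set, some preferred extension omits $\mathit{no}$. Otherwise $\mathit{no}$ can be added to every admissible set. It then lies in every preferred extension and, since $\{\mathit{no}\}$ is admissible, in the ideal extension. This settles PREF. ∎

**Undecidability in Theorem 3(b).** Orient a twisted circuit with $x+y\ne0$ so that it is growing. The two-way version of Lemma 3 generates all words at its base from one configuration $c_0$. Connect the generator to $J$ by a zero-drift rule, and route the queue machine along the circuit. Now $F$ is reachable from $c_0$ iff $\mathcal R$ halts.

Apply Lemma 5 with only the negative unit clauses on $F$. The all-false assignment is satisfying, so stable, semi-stable and stage extensions coincide. Some extension contains $c_0$ iff $\mathcal R$ does not halt. Every extension contains $\neg c_0$ iff $\mathcal R$ halts. ∎

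**Undecidability in Theorem 3(c).** Build $\mathcal C$ from a twisted circuit of $G^\infty$. By Lemma 3, there is a machine over $G$ in which one configuration $c_0$ reaches every word of some kind $k_s$, for each sort $s$ of $G^\infty$.

For each configuration $c$ of this machine, add an argument $g_c$. For each transition $c\to c'$, add an argument that attacks $g_c$ and is attacked only by $g_{c'}$. Give both the word and sort of $c$. Let each clause with word $w$ and sort $s$ attack $g_{(k_s,w)}$. Finally, put $\mathit{yes}=g_{c_0}$ and add $\mathit{no}$ in mutual attack with it. The result belongs to $\mathrm{LOC}(G)$.

An admissible set containing $g_c$ contains $g_{c'}$ for every successor $c'$. If it contains $\mathit{yes}$, it must therefore attack every clause, so the clauses are satisfiable. Conversely, a satisfying assignment together with all the $g_c$ is stable. Hence $\mathit{yes}$ is credulously accepted iff $\mathcal R$ does not halt. Sceptical and ideal acceptance of $\mathit{no}$ follow as for Theorem 2(a). ∎

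For grounded semantics, edges cannot be used backwards. When no twisted cycle is available, we compare two different foldings of one word.

**Lemma 6.** *Let $t$ be a sort that is not straight. There is an alternating machine over $G$ with finite global rules, and a kind $k$ whose sort is reachable from $t$, such that some $(k,w)$ is true iff $\mathcal R$ halts. Only simple rules leave its $\wedge$-kinds.*

*Proof.* Suppose first that a twisted cycle is reachable from $t$. Route the machine of Lemma 4 along it and mark its kinds $\vee$. Give the members of $F$ a true successor, and let $k$ enter $J$ by a zero-drift rule. This proves the lemma in that case.

Otherwise, all consuming cycles reachable from $t$ have two negative coordinates. Since $t$ is not straight, one of the following holds.

(i) Two of these cycles have non-parallel drifts.

(ii) Their drifts lie on one line, and $C(t)$ has a cycle drift or period $h$ off that line. A consuming cycle is reachable from the cycle, or from the end of the edge, that carries $h$.

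*Two branches.* A *margin move* only adds or removes blanks at the ends of a word. For $i=1,2$, branch $i$ will perform margin moves of total drift $d_i+\ell_ih$, where $d_i$ is fixed and the branch chooses $\ell_i\in\mathbb N$. It ends at the base of a consuming cycle of drift $(-a_i,-b_i)$. Write $\rho_i=b_i/a_i$ and $h=(x,y)$.

In case (i), both branches start at $t$ and follow fixed paths to the two cycles. Put $h=0$ and number the cycles so that $\rho_1>\rho_2$.

In case (ii), both start where the cycle or edge carrying $h$ starts, and both end at the same consuming cycle. Thus $\rho_1=\rho_2$ and $y\ne\rho_1x$. If $h$ comes from a cycle, a branch repeats the corresponding margin move. If $h$ is a period, it crosses that edge by one rule, which applies the base drift and adds or removes any number of blank blocks of the period's length. Left periods are positive, so $P$ remains finite. Fixed margin moves are routed by Lemma 2.

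*Histories.* Let $L$ be the regular set of two-track words consisting of three segments:

1. columns $(\sigma,\square)$ whose first track spells a word $w_0\in\mathit{Init}$;
2. columns $(\sigma'_1,\sigma_1)\cdots(\sigma'_r,\sigma_r)$ for which there are transitions $(s_{j-1},\sigma_j,\sigma'_j,s_j)$ leading from $s_0$ to $s_f$;
3. columns $(\square,\sigma)$ whose second track spells any word $w_1\in\Delta^+$.

After erasing blanks, the tracks agree iff $w_0\sigma'_1\cdots\sigma'_r=\sigma_1\cdots\sigma_rw_1$. Since $w_0\ne\varepsilon$, this equation implies by induction that $\sigma_j$ is at the front of the queue at step $j$. So $\mathcal R$ halts. Conversely, a halting run gives a member of $L$ with tracks $z\square^m$ and $\square^mz$, where $m=|w_0|\ge1$.

*The machine.* Letters have three tracks over $\Delta\cup\{\square\}$, and a letter is blank if all three are. Choose an integer $c$ exceeding the absolute values of the coordinates of $d_1$ and $d_2$. Put $D=c\,(1+\max(a_1,b_1,a_2,b_2))$.

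The kind $k$ checks the regular condition that the non-blank columns of tracks 1 and 2 spell a member of $L$. It then passes to a $\wedge$-kind that starts both branches with zero drift. All kinds in the branches, and $k$ itself, are marked $\vee$. After its margin moves, branch $i$ may repeatedly do any of the following.

- *Trim.* Remove $a_i$ letters on the left and $b_i$ on the right, provided they are blank on tracks $i$ and 3.
- *Match.* If the word has length at least $2D$, the leftmost symbol of track $i$ is among the first $D$ letters, the rightmost symbol of track 3 is among the last $D$, and the two symbols agree, replace both by $\square$.
- *Accept.* Pass to a true constant if tracks $i$ and 3 are entirely blank.

Trimming is routed along the consuming cycle. The other two operations have zero drift.

If branch $i$ accepts, the symbols of track $i$ equal those of track 3 read backwards. If both branches accept, tracks 1 and 2 agree, so $\mathcal R$ halts.

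*Spacing a halting run.* Conversely, take a history with tracks $z\square^m$ and $\square^mz$, where $z=z_1\cdots z_n$. We put its columns at positions $\lambda_1<\cdots<\lambda_{n+m}$ from the left. On track 3, we put $z_j$ at position $\mu_j$ from the right, with $\mu_1<\cdots<\mu_n$. For $1\le j\le n$ we require

$$\mu_j+\ell_1y=\rho_1(\lambda_j+\ell_1x),\qquad \mu_j+\ell_2y=\rho_2(\lambda_{j+m}+\ell_2x).\tag{3}$$

Eliminating $\mu_j$ gives $\lambda_{j+m}=f(\lambda_j)$, where

$$f(\lambda)=\frac{\rho_1}{\rho_2}\lambda\ \text{ in case (i)},\qquad f(\lambda)=\lambda+(\ell_2-\ell_1)\Big(\frac y{\rho_1}-x\Big)\ \text{ in case (ii)}.$$

In case (i), take $\ell_1=\ell_2=0$. In case (ii), choose $(\ell_1,\ell_2)\in\{(0,1),(1,0)\}$ so that the added constant is positive. In both cases $f$ is increasing, and $f(\lambda)>\lambda$ for $\lambda>0$.

Choose large rationals $\lambda_1<\cdots<\lambda_m<f(\lambda_1)$, and define the remaining $\lambda_j$ and all $\mu_j$ by (3). Both sequences increase. For large $\lambda_1$, all $\mu_j$ and both sides of the equations (3) are positive.

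The equations are homogeneous in $(\lambda,\mu,\ell)$. Multiply all these values by a large, sufficiently divisible integer. They become integers, and for each $i$ the numbers

$$\tau_{ij}=(\mu_j+\ell_iy)/b_i$$

become increasing integers greater than $c$. The blank margins also become wide enough for all margin moves. Separate the two occupied regions of the word by $2D$ blanks.

Write $d_i=(x_i,y_i)$. By (3), after the margin moves of branch $i$, the $j$th symbol of track $i$ is at position $a_i\tau_{ij}+x_i$ from the left. Its copy is at position $b_i\tau_{ij}+y_i$ from the right. After a total of $\tau_{ij}-c$ trims, these positions are $a_ic+x_i$ and $b_ic+y_i$, both in $[1,D]$. Match the pair at that moment. Earlier pairs have already been erased and later ones lie further inside, so every trim is permitted. Both branches accept. ∎

**Undecidability in Theorems 2(b) and 3(d).** Apply Lemma 6 to a sort that is not straight, chosen in $G^\infty$ for Theorem 3(d). For Theorem 2(b), add a $\vee$-configuration $c_0$ with a global rule leading to every $(k,w)$. For Theorem 3(d), the sort of $k$ lies in $G^\infty$, so use the generator of Lemma 3 with its kinds marked $\vee$. In both cases, $c_0$ is true iff $\mathcal R$ halts.

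Create an argument $g_c$ for each configuration $c$. If $c$ is marked $\vee$, give $g_c$ one attacker, itself attacked by $g_{c'}$ for all successors $c'$. If $c$ is marked $\wedge$, give $g_c$ one attacker for each successor $c'$, itself attacked only by $g_{c'}$. These arguments take the word and sort of $c$, with one kind of attacker for each rule leaving a $\wedge$-kind.

The result is a system over $G$, and it lies in $\mathrm{LOC}(G)$ in the case of Theorem 3(d). The conditions for defending $g_c$ are exactly the truth conditions of $c$. Hence $g_{c_0}$ is in the grounded extension iff $\mathcal R$ halts. ∎

**Completeness in Theorem 3.** All reductions above are many-one, so Fact 3 gives hardness. Stable existence and $\mathrm{CA}_{adm}$ are in $\Pi^0_1$ for finitary specifications, because their complements are semi-decidable [6, Section 6]. In a finitary AF the grounded extension is $\bigcup_n\mathcal F^n(\emptyset)$ [11]. Each stage is effectively regular by Fact 1, so GROUND is in $\Sigma^0_1$. ∎

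### B.4. Proofs of Section 6

**Proof of Proposition 3.** The construction of Proposition 1 gives $P=P'=\{\varepsilon\}$ in case (a), and $Q=Q'=\{\varepsilon\}$ in case (b).

In case (c), use one kind for the powers of the letter and one for the finitely many other arguments. By Fact 1, attacks involving the latter form finitely many global rules. Words of the first kind commute, so each remaining rule equals $(\{\varepsilon\},W,PQ;\{\varepsilon\},P'Q')$.

In every case, all drifts lie on one axis. Apply Theorem 1. ∎

## References

[1] J.-H. Altenbernd. On bifix systems and generalizations. *Proc. LATA*, 2008.

[2] V. Amar, G. Putzolu. Generalizations of regular events. *Information and Control* 8, 1965.

[3] U. Andrews, L. San Mauro. Complexity in finitary argumentation (extended version). arXiv:2508.16986.

[4] U. Andrews, L. San Mauro. On the complexity of the grounded semantics for infinite argumentation frameworks. arXiv:2511.22376.

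[5] B. S. Baker, R. V. Book. Reversal-bounded multipushdown machines. *Journal of Computer and System Sciences* 8, 1974.

[6] P. Baroni, F. Cerutti, P. E. Dunne, M. Giacomin. Automata for infinite argumentation structures. *Artificial Intelligence* 203, 2013. arXiv:1810.04892.

[7] P. Baroni, M. Giacomin. On principle-based evaluation of extension-based argumentation semantics. *Artificial Intelligence* 171, 2007.

[8] D. Caucal. On infinite transition graphs having a decidable monadic theory. *Theoretical Computer Science* 290, 2003.

[9] A. Cuvelier, R. Morvan. A dichotomy theorem for homomorphism problems on automatic structures. arXiv:2602.18238.

[10] Y. Dimopoulos, A. Torres. Graph theoretical structures in logic programs and default theories. *Theoretical Computer Science* 170, 1996.

[11] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77, 1995.

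[12] W. Dvořák, S. Szeider, S. Woltran. Abstract argumentation via monadic second order logic. *Proc. SUM*, 2012.

[13] J. Endrullis, J. Shallit, T. Smith. Undecidability and finite automata. arXiv:1702.01394.

[14] J. Karhumäki, M. Kunc, A. Okhotin. Computational power of two stacks with restricted communication. *Information and Computation* 208, 2010.

[15] D. E. Muller, P. E. Schupp. The theory of ends, pushdown automata, and second-order logic. *Theoretical Computer Science* 37, 1985.

[16] E. L. Post. Formal reductions of the general combinatorial decision problem. *American Journal of Mathematics* 65, 1943.

[17] M. O. Rabin. Decidability of second-order theories and automata on infinite trees. *Transactions of the AMS* 141, 1969.

[18] M. O. Rabin. *Automata on Infinite Objects and Church's Problem*. AMS, 1972.

[19] J. Xu, J. Luo. Complexity of grounded semantics and preferred semantics in finitary argumentation frameworks. arXiv:2610.12008.
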